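\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}
\def\bigO{\mathcal{O}}

\title{How to cut a cake for a secret agent by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $n$ agents value a cake with non-atomic probability measures, and that one more agent reveals nothing and chooses first. Ch\`eze proved that $\bigO(n\log n)$ queries suffice to cut the cake into $n+1$ intervals so that, whichever one is chosen, each of the $n$ agents can be given a different remaining interval worth at least $1/(n+1)$ to her. We give a simpler proof. The agents are sorted into a row, and the $k$-th agent cuts at her own $k/(n+1)$ mark. Fairness then follows from one inequality between neighbours, with no induction on subcakes and no distinction of parity. The partition costs at most $n\lceil\log_2 n\rceil+1$ cut queries and no evaluation query.
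\end{abstract}

\maketitle

\section*{Introduction}

When two people share a cake by ``Cut and Choose'', the knife is guided by the taste of only one of them. The chooser can keep her preferences to herself and still get half of the cake. This note is about the same phenomenon for any number of agents.

The cake is $X=[0,1]$, and agent $i$ values its parts with a non-atomic Borel probability measure $\mu_i$. A division among $m$ agents is \emph{proportional} if each of them gives her own piece a value of at least $1/m$. The study of such divisions goes back to Steinhaus \cite{Steinhaus}; see also \cite{DubinsSpanier,RobertsonWebb}.

We work in the Robertson--Webb model \cite{RobertsonWebb,WoegingerSgall}. The measures are accessible through two queries, which are answered truthfully:
\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$;
\item $cut_i(x,\alpha)$ returns a point $y$ with $\mu_i([x,y])=\alpha$. If there are several such points, any of them may be returned.
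\end{enumerate}
The cost of an algorithm is its number of queries.

The ``Divide and Conquer'' algorithm of Even and Paz \cite{EvenPaz} finds a proportional division into intervals with $\bigO(n\log n)$ queries. Ch\`eze \cite{Cheze} showed that the same order of cost is enough when an additional agent, the \emph{secret agent}, answers no query at all. Here is his theorem, with the explicit bound given by our proof.

\begin{Thm}\label{thm:main}
Let $n\geq1$, and let $n$ agents have non-atomic probability measures $\mu_1,\ldots,\mu_n$ on $X=[0,1]$. A deterministic algorithm, which puts at most $n\lceil\log_2 n\rceil+1$ cut queries to these agents and asks nothing else, produces a partition $X=X_1\sqcup\cdots\sqcup X_{n+1}$ with the following properties:
\begin{itemize}
\item all the pieces are intervals;
\item for each $j\in\{1,\ldots,n+1\}$, some bijection $\sigma_j\colon\{1,\ldots,n\}\to\{1,\ldots,n+1\}\setminus\{j\}$ satisfies
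\[
\mu_i\big(X_{\sigma_j(i)}\big)\geq\frac1{n+1}\qquad(1\leq i\leq n).
\]
\end{itemize}
\end{Thm}

The secret agent takes her favourite piece $X_j$, which is worth at least $1/(n+1)$ to her. Then $\sigma_j$ completes her choice to a proportional division among all $n+1$ agents.

The proof in \cite{Cheze} is a strong induction on subcakes, with one construction for even $n$ and another for odd $n$. In each case it examines where the secret agent chooses, lets a known agent act as the secret agent of a subcake, and assembles $\sigma_j$ from the bijections of the smaller instances.

Arunachaleswaran, Barman and Rathi \cite[Theorem 6]{ABR} gave a different argument, with a polynomial bound on the cost. They run the moving knife of Dubins and Spanier \cite{DubinsSpanier} and observe that every agent has an acceptable \emph{backup} piece to the right of her own. When the secret agent takes a piece, its owner moves to her backup, and so on \cite[Lemma 1]{ABR}. We borrow this use of backups from them. In their procedure, however, each cut is a minimum over all the agents not yet served, and the direct implementation needs on the order of $n^2$ queries. It therefore does not give Theorem~\ref{thm:main}.

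Our observation is that these minima are unnecessary: \emph{it is enough for each agent to be correctly placed with respect to the next one}, provided that she cuts at her own mark, measured from the left end of the whole cake. This condition between neighbours is obtained by the halving scheme of Even and Paz, which now only has to permute the agents. The recursion thus involves no subcake and no secret agent, and the argument for fairness involves no recursion.

For example, let $n=4$. Everybody marks $2/5$ of the cake, and the two agents with the leftmost marks go to the front of the row. These two are ordered by their $1/5$ marks, and the other two by their $3/5$ marks. The cake is then cut at the $1/5$ mark of the first agent, the $2/5$ mark of the second, the $3/5$ mark of the third and the $4/5$ mark of the fourth.

The use of fixed marks, and the link between ordinary proportional division and sorting, appear in \cite{WoegingerSgall} and \cite{BPR}. It is also known that the Even--Paz algorithm can be run without evaluations, see \cite[Section 1.2]{AIMP}. For the existence of \emph{envy-free} divisions with a secret agent, we refer to \cite{Woodall,Asada}.

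The next section contains the algorithm and the whole proof. None of the results cited above is assumed.

\section{A ``Sort and Cut'' algorithm}

For $1\leq k\leq n$, the \emph{$k$-th mark} of agent $i$ is
\[
q_i(k):=cut_i\Big(0,\frac{k}{n+1}\Big).
\]
A mark is requested the first time it is needed, and the answer is kept. The agents stand in a row, in positions $1,\ldots,n$.

\medskip
\noindent\textsf{Arrange}$(a,b)$\\
\textsf{Inputs:} A block of positions $a,\ldots,b$.\\
\textsf{Outputs:} A rearrangement of the agents in this block.
\begin{enumerate}
\item If $a=b$, stop.
\item Set $k:=\lfloor(a+b)/2\rfloor$. Sort the agents of the block by increasing $k$-th mark, leaving tied agents in their current order.
\item Run \textsf{Arrange}$(a,k)$ and \textsf{Arrange}$(k+1,b)$.
\end{enumerate}

\medskip
\noindent\textsf{Sort and Cut}\\
\textsf{Inputs:} A row of $n$ agents.\\
\textsf{Outputs:} A partition of $[0,1]$ into $n+1$ intervals.
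\begin{enumerate}
\item Run \textsf{Arrange}$(1,n)$, and renumber the agents by their final positions.
\item Set $x_0:=0$ and $x_k:=q_k(k)$ for $1\leq k\leq n$.
\item Return $X_k:=[x_{k-1},x_k)$ for $1\leq k\leq n$, and $X_{n+1}:=[x_n,1]$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Neighbours are in order.} Let $1\leq k<n$. Some call of \textsf{Arrange} splits its block between positions $k$ and $k+1$. That call sorts the block by $k$-th marks, and afterwards no agent enters or leaves either half. Hence, in the final numbering,
\begin{equation}\label{eq:neighbours}
x_k=q_k(k)\leq q_{k+1}(k).
\end{equation}

\emph{Each agent accepts two pieces.} Let $1\leq k\leq n$. We have
\[
\mu_k([0,x_{k-1}])\leq\frac{k-1}{n+1}
\qquad\text{and}\qquad
\mu_k([0,x_k])=\frac{k}{n+1}.
\]
The inequality is trivial for $k=1$, and for $k\geq 2$ it holds because $x_{k-1}\leq q_k(k-1)$ by \eqref{eq:neighbours}. The equality is the definition of $x_k$. It follows that $0=x_0<x_1<\cdots<x_n<1$, so the pieces form a partition, and that
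\[
\mu_k(X_k)\geq\frac1{n+1}.
\]
Moreover, the $n+1-k$ pieces to the right of $x_k$ are together worth $(n+1-k)/(n+1)$ to agent $k$. So there is an index $f(k)>k$ with
\[
\mu_k\big(X_{f(k)}\big)\geq\frac1{n+1}.
\]

\emph{Any piece can be given up.} Given $j$, follow the increasing chain $j,f(j),f(f(j)),\ldots$ until it reaches $n+1$. For $1\leq i\leq n$, put $\sigma_j(i)=f(i)$ if $i$ is on the chain, and $\sigma_j(i)=i$ otherwise. This moves the agents on the chain one step along it, which frees $X_j$ and fills $X_{n+1}$. Thus $\sigma_j$ is a bijection onto $\{1,\ldots,n+1\}\setminus\{j\}$, and each agent gets one of the two pieces she accepts.

\emph{Number of queries.} The blocks become singletons after at most $\lceil\log_2 n\rceil$ levels of halving, and each level asks each agent for at most one mark. For $k<n$, the mark $x_k$ is obtained by the call that splits between $k$ and $k+1$. Only $x_n$ remains to be asked, which gives at most $n\lceil\log_2 n\rceil+1$ queries.
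\end{proof}

\begin{Rem}
As in \cite{Cheze}, the theorem counts the queries that produce the partition. The bijections can be computed at the same order of cost. To find $f(k)$, start from the pieces $X_{k+1},\ldots,X_{n+1}$, whose average value for agent $k$ is $1/(n+1)$. Split this list into two consecutive halves, as equal in number as possible, and evaluate the union of the first half. Keep that half if its average is at least $1/(n+1)$, and keep the other half otherwise. The average of the pieces kept never falls below $1/(n+1)$, and a single piece is left after at most $\lceil\log_2 n\rceil$ steps. Hence $n\lceil\log_2 n\rceil$ further evaluation queries suffice to determine $f$, and with it all of $\sigma_1,\ldots,\sigma_{n+1}$, before the secret agent chooses.
\end{Rem}

\end{document}
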